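# Threshold Goals in Adaptive Interventions: Near-Tight Regret Bounds and the Limits of Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Health goals are often thresholds, such as averaging 10,000 steps a day. Mandyam et al. (2024) study users who share a $d$-dimensional linear outcome model but hold their own goals. For Lipschitz goals, they bound the Bayesian regret of Thompson sampling over $N$ decisions by $\widetilde O(d\sqrt N)$, and they ask whether similar guarantees hold for indicator goals. We answer this question for bounded, monotone utilities of the mean outcome, assuming a Gaussian prior, Gaussian noise, and bounded features with an intercept. If at most $G$ distinct combinations of goal and context occur, the minimax Bayesian regret for a fixed number of outcomes is

$$\widetilde\Theta\Big(\min\big\{d\sqrt{GN},\ (dN)^{2/3},\ N\big\}\Big).$$

The lower bound needs only one threshold per user. It implies that for $P\le\sqrt T/d$ users, each with a fixed goal and context over $T$ steps, sharing data improves the worst-case rate by at most logarithmic factors. For a single goal and context, Thompson sampling can have linear regret, but a new algorithm attains $\widetilde O(d\sqrt N)$ regardless of the number of actions or discontinuities. Without monotonicity, or without the intercept, every algorithm can be forced to have linear regret.

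**Data and Code Availability.** This work is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1. Introduction

A person who sets out to become more active usually names a target. Their average step count either reaches it or does not, and different people name different targets. A mobile health application that takes such goals at face value must optimize discontinuous rewards, with the discontinuity in a different place for each user.

Mandyam et al. (2024) give a framework for personal goals. Outcomes follow one linear model across a cohort, and each user scores outcomes with known utility functions. When these functions are Lipschitz, their regret bound for $P$ users and $T$ steps is $\widetilde O(d\sqrt{PT})$. This saves a factor $\sqrt P$ over separate learning, however much the goals differ. They leave the extension to indicator utilities open.

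Thresholds change what exploration costs. An intervention with a small effect is valuable to a user just short of their target and a nuisance to everyone else. Trying it is expensive for all of them until the algorithm knows whether it works. Even for a single user, the best intervention may sit at the edge of failure, so an algorithm that aims at it will often miss.

Our contributions concern bounded, monotone utilities of the mean outcome in a linear-Gaussian model with an intercept.

1. We prove that with $G$ different thresholds, every algorithm can be made to incur Bayesian regret $\Omega(\min\{d\sqrt{GN},(dN)^{2/3},N\})$. The Lipschitz guarantee therefore does not extend to indicator goals.
2. We match this bound in $d$, $G$ and $N$, up to logarithms, for a fixed number of outcomes. The main step is an $\widetilde O(d\sqrt N)$ bound for one goal and context, with an arbitrary finite action set and no continuity assumption.
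3. We show that the algorithm of Mandyam et al. can have linear regret with one threshold. We also show that neither monotonicity nor the intercept can simply be dropped.

## 2. Related Work

The analysis of Mandyam et al. (2024) follows the confidence-bound approach to posterior sampling (Russo and Van Roy, 2014; Lattimore and Szepesvári, 2020). It converts outcome error into reward error through the Lipschitz constant, and so gives no bound for a threshold.

The closest rates come from pricing, where rewards jump as a function of a scalar action (Kleinberg and Leighton, 2003; Cesa-Bianchi et al., 2019). Bacchiocchi et al. (2025) obtain $\widetilde O(\sqrt{nN})$ regret for rewards with $n$ pieces and monotone jumps, which is tight until it reaches $N^{2/3}$. Our rate has a similar shape in a different model. Here actions have $d$-dimensional features and the outcome itself is observed. The number of jumps is irrelevant, and the rate is governed by the number of goals.

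A threshold also resembles a safety constraint. For safe linear bandits, Amani et al. (2019) give a worst-case $\widetilde O(N^{2/3})$ bound. The square-root bounds of Moradipari et al. (2021) and Pacchiano et al. (2021) use the ability to shrink or mix toward a known safe action. Our actions cannot be shrunk, and mixing does not prevent a miss. On the other hand, a miss has bounded cost and we average over a prior, so the results are not directly comparable. Thresholding bandits (Locatelli et al., 2016; Ochoa Rivera and Tewari, 2024) compare means with a threshold but do not charge for misses during learning.

Sharing data can fail to help when users have different parameters (Wang et al., 2021), and it can harm a subgroup under a particular algorithm (Raghavan et al., 2018). In our lower bound all users have the same parameter and features, and the conclusion concerns the total regret of every algorithm.

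Several of our tools are borrowed. Costly information is the usual source of $N^{2/3}$ lower bounds (Cesa-Bianchi et al., 2006), and hypercube instances are standard for linear bandits (Lattimore and Szepesvári, 2020). Randomly located discontinuities are the subject of Balcan et al. (2018). We also use determinant-maximizing designs (Kiefer and Wolfowitz, 1960), log-determinant counting (Abbasi-Yadkori et al., 2011), and randomly shifted grids (Arora, 1998).

## 3. Preliminaries

There are $P$ users and $T$ time steps. We index the $N=PT$ decisions by $n$. In round $n$, each action $a$ in a finite set has a known feature vector $\boldsymbol\phi_{n,a}=(1,\boldsymbol\psi_{n,a})\in\mathbb R^d$, with $d\ge2$ and $\|\boldsymbol\psi_{n,a}\|_2\le1$. Its $M$ mean outcomes are

$$[\boldsymbol\mu_{n,a}]_m=\boldsymbol\phi_{n,a}^\top\boldsymbol\theta_m,\qquad \boldsymbol\theta_1,\dots,\boldsymbol\theta_M\overset{\text{iid}}{\sim}\mathcal N(0,I_d).$$

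The algorithm chooses $a_n$ and observes $\mathbf y_n=\boldsymbol\mu_{n,a_n}+\boldsymbol\varepsilon_n$, with independent noise $\boldsymbol\varepsilon_n\sim\mathcal N(0,I_M)$.

The reward of action $a$ is $r_n(a)=U_{n,a}(\boldsymbol\mu_{n,a})$. Here $U_{n,a}:\mathbb R^M\to[0,1]$ is a known Borel function that is nondecreasing in each coordinate. This covers weighted sums of threshold goals and arbitrary preferences over actions. The Bayesian regret is

$$\mathrm{BR}(N)=\mathbb E\sum_{n=1}^N\Big(\max_a r_n(a)-r_n(a_n)\Big).$$

We call the table $(\boldsymbol\phi_{n,a},U_{n,a})_a$ the *profile* of round $n$. It records the user's context and goal, and is seen before acting. The sequence of profiles is fixed in advance and takes at most $G$ distinct values, where $1\le G\le N$. Exogenous random contexts are covered by conditioning on them. If each user has a fixed context and goal, we may take $G=P$.

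**Mean and realized outcomes.** Mandyam et al. write the reward in terms of the noisy outcome, while their algorithm and proof evaluate utilities at the linear mean. The distinction matters for indicators. If a $[0,1]$-valued utility is applied to an outcome with standard Gaussian noise, its expectation is a $(2\pi)^{-1/2}$-Lipschitz function of the mean. That version reduces to the Lipschitz case. We study goals on the mean, such as a target for average activity, where the discontinuity remains.

Throughout, $\iota=\log(2dMN)$, $C$ denotes an absolute constant that may change between uses, and

$$R(d,G,N)=\min\big\{d\sqrt{GN},\ (dN)^{2/3},\ N\big\}.$$

## 4. Methods

### Algorithms

We use one algorithm when there are many profiles and another when there are few.

*Margin Thompson sampling* draws parameters from the posterior given all users' data and computes the sampled means $\tilde{\boldsymbol\mu}_{n,a}$. It then plays a maximizer of $U_{n,a}(\tilde{\boldsymbol\mu}_{n,a}-\delta\mathbf 1)$. The choice $\delta=0$ is the algorithm of Mandyam et al., which they call $\mathsf{TS}(r)$.

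The second algorithm handles a single profile, so we drop the index $n$. After one initial round, it explores only with actions whose rewards it has already certified.

A *claim* is a pair $q=(a,c)$ with *level* $c\in\{0,1/N,\dots,1\}$. It is true if $U_a(\boldsymbol\mu_a)\ge c$. Its margin function is

$$u_q(\mathbf z)=\sup\{\delta\in\mathbb R:\ U_a(\mathbf z-\delta\mathbf 1)\ge c\}.$$

Monotonicity implies that $u_q$ is identically $+\infty$, identically $-\infty$, or finite everywhere. In the last case,

$$u_q(\mathbf z+\delta\mathbf 1)=u_q(\mathbf z)+\delta,\qquad |u_q(\mathbf z)-u_q(\mathbf z')|\le\|\mathbf z-\mathbf z'\|_\infty. \tag{1}$$

We call $u_q(\boldsymbol\mu_a)$ the *true margin*. A claim with positive true margin is true, and a true claim has nonnegative true margin.

For an integer $p\ge1$ and a finite multiset $X$ of actions, define

$$F_p(X)=\log\det\Big(I+dp\sum_{a\in X}\boldsymbol\phi_a\boldsymbol\phi_a^\top\Big)-|X|.$$

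For a set $\mathcal Q$ of claims, let $H_{p,f}(\mathcal Q)$ be the maximum of $F_p(X)$ over multisets, possibly empty, of actions that appear in a claim of $\mathcal Q$ with level at least $f$. This measures the information available from those actions, and it is nondecreasing in $\mathcal Q$.

The algorithm takes a resolution $h=2^{-J}\in[1/N,1/2]$. Let $\mathcal K$ be the set of powers of two in $[1,d]$. For $j\in[J]$, $k\in\mathcal K$, and a slope guess $L$, set

$$h_j=2^{-j},\quad \beta=\sqrt{6\iota},\quad B=(16e|\mathcal K|J\beta)^2,\quad p_{j,k}=\Big\lceil \frac{Bk}{h_j^2}\Big\rceil,\quad D_{j,k}=\frac{Lh_jd}{k}.$$

It keeps a set $\mathcal S$ of certified claims and a set $\mathcal U$ of undecided claims. We write $c_-$ for the highest level in $\mathcal S$ and $c_+$ for the highest level in $\mathcal S\cup\mathcal U$. To *prune* is to delete from $\mathcal U$ every claim of level at most $c_-$. Ties are broken by a fixed rule.

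> **Algorithm 1: Certify and Refine**
>
> Play a fixed action $a_0$ once and record its outcome $\mathbf y_0$. For $L=4,8,16,\dots$, run the following *attempt*, moving to the next $L$ if it aborts.
>
> Let $\mathcal S=\{q:u_q\equiv+\infty\}$ and $\mathcal U=\{q:u_q\text{ is finite}\}$, and prune. For stages $j=1,\dots,J$:
>
> 1. **Test the design.** For each $k\in\mathcal K$, put $p=p_{j,k}$ and $f=D_{j,k}\lfloor c_-/D_{j,k}\rfloor$. Abort if $H_{p,f}(\mathcal S\cup\mathcal U)-H_{p,f}(\mathcal S)>k$. Otherwise let $X_k$ attain $H_{p,f}(\mathcal S)$.
> 2. **Estimate.** For each $k$, play every element of $X_k$ exactly $p_{j,k}$ times. From this stage's samples $(\boldsymbol\phi_s,\mathbf y_s)$, compute
> $$\Sigma=\tfrac1dI+\sum_s\boldsymbol\phi_s\boldsymbol\phi_s^\top,\qquad \hat{\boldsymbol\mu}_a=\mathbf y_0+\sum_s(\boldsymbol\phi_a^\top\Sigma^{-1}\boldsymbol\phi_s)(\mathbf y_s-\mathbf y_0).$$
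> 3. **Decide.** Draw $\xi_j$ uniformly from $(\frac1{4J},1-\frac1{4J})$. For each $q=(a,c)\in\mathcal U$, move $q$ to $\mathcal S$ if $u_q(\hat{\boldsymbol\mu}_a)>\xi_jh_j$. Reject and delete it if $u_q(\hat{\boldsymbol\mu}_a)\le(\xi_j-1)h_j$. Then prune.
> 4. **Test the slope.** Abort if $c_+-c_->2Lh_j$.
>
> If all stages finish, play the action of a claim of level $c_-$ in $\mathcal S$ for all remaining rounds.

### Theoretical results

Our first result limits every algorithm, including those that know all future goals.

**Theorem 1.** *For all $d\ge2$, $P,T\ge1$ and $G\le N=PT$, there is an instance with one outcome and at most $G$ profiles on which every algorithm has*

$$\mathrm{BR}(N)\ge10^{-6}R(d,G,N).$$

*The instance has $2^{d-1}+1$ actions, and its profiles differ only in one threshold. If $G\le P$, no user's goal ever changes.*

The next two results supply the matching upper bounds.

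**Theorem 2.** *For a single profile and any $n\le N$, Algorithm 1 satisfies*

$$\mathrm{BR}(n)\le C\sqrt M\big(\iota^{11}d^2/h+\iota^4nh\big).$$

*With at most $G$ profiles, a separate copy for each profile and a suitable $h$ give $\mathrm{BR}(N)\le C\iota^8d\sqrt{MGN}$.*

**Theorem 3.** *For any number of profiles, margin Thompson sampling with $\delta=(d^2\iota^2/(N\sqrt M))^{1/3}$ satisfies $\mathrm{BR}(N)\le9(\sqrt M\,\iota\, dN)^{2/3}+1$.*

Regret never exceeds $N$, and adding outcomes that the utilities ignore does not affect Theorem 1. We therefore obtain the following.

**Corollary 4.** *For fixed $M$, the minimax Bayesian regret over instances of Section 3 with at most $G$ profiles is $\widetilde\Theta(R(d,G,N))$. If each of $P$ users has one fixed profile, the minimax Bayesian regret per user is*

$$\widetilde\Theta\Big(\min\big\{d\sqrt T,\ (dT)^{2/3}P^{-1/3},\ T\big\}\Big).$$

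*In that setting, when $P\le\sqrt T/d$, learning separately for each user is minimax optimal up to logarithmic factors.*

For comparison, the per-user bound with Lipschitz goals is $\widetilde O(d\sqrt{T/P})$.

The proofs are in Appendices A–C. The difficulty in Theorem 2 is that certified actions may say little about undecided ones. To control this, imagine raising the intercept. Undecided claims then become certified in turn, and a log-determinant can make only a few large jumps along the way. The design test therefore fails only on a small set of intercepts. Testing each rank $k$ separately, with a reward floor adapted to $k$, gives the linear dependence on $d$.

## 5. Examples

### 5.1 Step Count Targets

The instance behind Theorem 1 has a control action $0$ and interventions $v\in\{-1,1\}^{d-1}$, with

$$\boldsymbol\phi_0=(1,\mathbf 0),\qquad \boldsymbol\phi_v=\Big(1,\frac{\epsilon v}{d-1}\Big).$$

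A user with target $g$ wants to reach it and otherwise prefers to be left alone:

$$r(a)=\tfrac12\mathbb 1\{\mu_a\ge g\}+\tfrac14\mathbb 1\{a=0\}. \tag{2}$$

With $G\le1/\epsilon$ evenly spaced targets, the probability that some group is just short of its target is of order $G\epsilon$. Finding an intervention that helps this group takes about $d^2/\epsilon^2$ trials. Each trial has constant expected regret, whoever receives it. Giving up on the group costs about $N/G$. Equating the two costs gives $\epsilon\approx d\sqrt{G/N}$ and regret of order $d\sqrt{GN}$.

### 5.2 Intervention Intensity

Suppose a user wants the lightest intervention that reaches their target. $\mathsf{TS}(r)$ selects the lightest one that suffices under a posterior sample. With finely spaced intensities, this choice falls short with constant probability throughout the study. This gives part (a) below. Parts (b) and (c) explain the assumptions of Section 3.

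**Proposition 5.** *For every $N$, there are single-profile instances with one outcome, depending on $N$, with the following properties.*

*(a) The assumptions of Section 3 hold, $d=2$, the goal has one threshold, and $\mathsf{TS}(r)$ has $\mathrm{BR}(N)\ge N/800$.*

*(b) All assumptions except monotonicity hold, $d=2$, the utility is the indicator of an interval, and every algorithm has $\mathrm{BR}(N)\ge N/20$.*

*(c) There is one feature and no intercept, the utility is $\mathbb 1\{\mu\ge0\}$, and every algorithm has $\mathrm{BR}(N)\ge N/4$.*

The proof is in Appendix D.

## 6. Discussion

For goals on mean outcomes, the number of discontinuities does not determine the regret. Two jumps in opposite directions can force linear regret, while any number of upward jumps in a single profile costs only logarithmic factors. For monotone goals, the rate is set by the number of different goals and contexts being served.

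This bears on how goals are elicited. Under Gaussian noise, a goal of reaching a step count on as many days as possible is smooth in the mean and keeps the Lipschitz guarantee. A goal of reaching the same count on average need not.

Several limitations remain. We have not optimized logarithms or determined the dependence on $M$. The lower bound is a worst case over goals and uses exponentially many actions in $d$, although three actions suffice when $d=2$. Algorithm 1 solves determinant maximization problems exactly, so it establishes a statistical rate and is not proposed for deployment. Its guarantee also relies on averaging over the intercept.

## Appendix A. Lower Bound Proof

We prove Theorem 1. Write $d'=d-1$ and $\boldsymbol\theta=(x,\boldsymbol\vartheta)\in\mathbb R\times\mathbb R^{d'}$. For an integer $G'\le G$ chosen below, set

$$n_0=\Big\lceil\frac N{2G'}\Big\rceil,\qquad \epsilon=\min\Big\{\frac{d'}{64\sqrt{n_0}},\ \frac1{G'}\Big\}.$$

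Use the features of Section 5.1 and reward (2), with targets $g_i=i/G'$ for $i\in[G']$. Note that $\|\boldsymbol\psi_v\|_2^2=\epsilon^2/d'\le1$. If $G'\le P$, divide the users as evenly as possible among the targets. Otherwise divide the rounds as evenly as possible. In both cases each target is used in at least $n_0$ rounds.

The intervals $[g_i-\epsilon/10,\ g_i-\epsilon/20]$ are disjoint and lie in $[0,1]$, where the density of $x$ exceeds $1/5$. So $x$ lies in one of them with probability at least $G'\epsilon/100$. Condition on such an $x$. Let $g^\star$ be the smallest target above $x$, and put $\gamma=(g^\star-x)/\epsilon\in[1/20,1/10]$.

**Active rounds.** Call a round *active* if its target is $g^\star$ or the algorithm plays an intervention. There are always at least $n_0$ active rounds. Fix $\ell\le n_0$, and let $v$ be the action in the $\ell$-th active round, with $v=\mathbf 0$ for the control. This round has regret at least $1/4$ whenever

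$$v^\top\boldsymbol\vartheta<\gamma d'\le\|\boldsymbol\vartheta\|_1. \tag{3}$$

Indeed, under (3) the chosen action has mean below $g^\star$, and there are three cases.

- If the target is $g^\star$, the chosen action earns at most $1/4$, while $\operatorname{sign}(\boldsymbol\vartheta)$ earns $1/2$.
- If the target exceeds $g^\star$, the chosen action is an intervention and earns $0$, while the control earns $1/4$.
- If the target is below $g^\star$, it is at most $x$. The chosen intervention earns at most $1/2$, while the control earns $3/4$.

**Probability of (3).** Condition also on the history through the choice of $v$. Then $\boldsymbol\vartheta$ is Gaussian, with some mean $\bar{\boldsymbol\vartheta}$ and covariance $(I+W)^{-1}\succeq I-W$. Here $W$ is the sum of $\boldsymbol\psi\boldsymbol\psi^\top$ over the earlier interventions, of which there are fewer than $n_0$. The law of total variance gives

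$$\mathbb E\|\bar{\boldsymbol\vartheta}\|_2^2=d'-\mathbb E\operatorname{tr}(I+W)^{-1}\le\frac{n_0\epsilon^2}{d'}\le\frac{d'}{4096}.$$

Since $\|v\|_2^2\le d'$, Markov's inequality yields

$$\Pr(v^\top\bar{\boldsymbol\vartheta}\ge\gamma d')\le\Pr(\|\bar{\boldsymbol\vartheta}\|_2^2\ge\gamma^2d')\le\frac{400}{4096}<0.1.$$

Given the history, $v^\top\boldsymbol\vartheta\le v^\top\bar{\boldsymbol\vartheta}$ with probability at least $1/2$. The first inequality in (3) thus holds with probability at least $0.45$.

For the second, multiply the volume of the $\ell_1$ ball by the largest value of the Gaussian density:

$$\Pr(\|\boldsymbol\vartheta\|_1<\gamma d')\le\frac{(2\gamma d')^{d'}}{d'!\,(2\pi)^{d'/2}}\le\Big(\frac{2e\gamma}{\sqrt{2\pi}}\Big)^{d'}\le0.22.$$

Hence (3) has probability at least $1/5$. Summing over $\ell$ and averaging over $x$,

$$\mathrm{BR}(N)\ge\frac{G'\epsilon}{100}\cdot\frac{n_0}{20}\ge\frac{N\epsilon}{4000}.$$

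**Choice of $G'$.** Since $n_0\le N/G'$ and $d'\ge d/2$, we have $\epsilon\ge\min\{d\sqrt{G'/N}/128,\ 1/G'\}$. Let $G_0=(N/d^2)^{1/3}$.

If $G_0<1$, take $G'=1$, which gives $\epsilon\ge1/128$. Otherwise take $G'=\min\{G,\lfloor G_0\rfloor\}$. Then $d\sqrt{G'/N}\le1/G'$ and $G'\ge\frac12\min\{G,G_0\}$, so

$$N\epsilon\ge\frac{1}{128\sqrt2}\min\big\{d\sqrt{GN},\ (dN)^{2/3}\big\}.$$

In both cases $\mathrm{BR}(N)\ge10^{-6}R(d,G,N)$. ∎

## Appendix B. Regret Proof for Certify and Refine

We prove Theorem 2. Let $x=\frac1M\sum_m[\boldsymbol\theta_m]_1$ be the average intercept, and let $\boldsymbol\theta_m^\circ=\boldsymbol\theta_m-x\mathbf e_1$. Then $x\sim\mathcal N(0,1/M)$ is independent of $\Theta^\circ=(\boldsymbol\theta^\circ_m)_m$, and its density is at most $\sqrt M$. We have $\boldsymbol\mu_a=\boldsymbol\mu_a^\circ+x\mathbf 1$, where $\boldsymbol\mu^\circ_a$ depends only on $\Theta^\circ$. Define

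$$V(z)=\max_aU_a(\boldsymbol\mu_a^\circ+z\mathbf 1).$$

The optimal reward is $V(x)$. Since $V$ is nondecreasing with values in $[0,1]$, for $\delta,\delta'\ge0$ we have

$$\mathbb E\big[V(x+\delta)-V(x-\delta')\mid\Theta^\circ\big]\le\sqrt M\int_{\mathbb R}\big(V(z+\delta)-V(z-\delta')\big)\,dz\le\sqrt M(\delta+\delta'). \tag{4}$$

Regret is nonnegative, so we may let attempts continue past the horizon. We draw the noise in advance, indexed by attempt, stage, and sample number. Each attempt is then defined whether or not it is reached.

### B.1 Basic bounds

Since $\|\boldsymbol\phi_a\|_2^2\le2$, the AM–GM inequality gives $F_p(X)\le d\log(1+2p|X|)-|X|$. With $z=|X|/d$, use $1+2pdz\le2pd(1+z)$ and $\log(1+z)\le\log2+z/2$. For every $p=p_{j,k}$, this gives

$$F_p(X)\le\Gamma-|X|/2,\qquad \Gamma:=d\log\big(4d\max_{j,k}p_{j,k}\big). \tag{5}$$

As $F_p(\emptyset)=0$, maximizers exist and have size at most $2\Gamma$, and $0\le H_{p,f}\le\Gamma$. The parameters satisfy $J,|\mathcal K|\le C\iota$, $B\le C\iota^5$ and $\Gamma\le Cd\iota$.

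Every claim of level $0$ belongs to $\mathcal S$ from the start. The design test therefore passes whenever $f=0$, and in particular whenever $D_{j,k}>1$. This has two consequences. The test never fails in stage 1, because $L\ge4$. Also, the attempt with $L=2^{J+1}$ passes both tests at every stage, so there are at most $J$ attempts.

### B.2 Accuracy

**Lemma 6.** *There is an event $E$ with $\Pr(E)\ge1-1/N$ on which the following holds. In every stage $j$ that passes the design test, $\|\hat{\boldsymbol\mu}_a-\boldsymbol\mu_a\|_\infty\le h_j/(4J)$ for every action $a$ appearing in $\mathcal U$ at the start of that stage.*

*Proof.* Fix such a stage, and put $\mathbf v_a=\Sigma^{-1/2}\boldsymbol\phi_a$ for the actions appearing in $\mathcal U$. Apply Gram–Schmidt, at each step choosing the $\mathbf v_a$ farthest from the span of the earlier choices. This gives an orthonormal basis $\mathbf b_1,\dots,\mathbf b_d$ and distances $\tau_1\ge\dots\ge\tau_d$. If a distance is zero, complete the basis by a fixed rule. Every $\mathbf v_a$ is within distance $\tau_k$ of $\operatorname{span}(\mathbf b_1,\dots,\mathbf b_{k-1})$.

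Let $k\in\mathcal K$ with $\tau_k>0$, and write $p=p_{j,k}$. Let $Y$ consist of the first $k$ chosen actions, and let $\Phi$ be the $k\times d$ matrix of their features. Every claim in $\mathcal U$ has level above $c_-\ge f$. So the multiset $X_k+Y$ is admissible for $H_{p,f}(\mathcal S\cup\mathcal U)$, and the design test gives $F_p(X_k+Y)-F_p(X_k)\le k$.

Put $\Sigma_k=\frac1dI+p\sum_{a\in X_k}\boldsymbol\phi_a\boldsymbol\phi_a^\top\preceq\Sigma$. Then

$$\tau_k^{2k}\le\prod_{i\le k}\tau_i^2=\det(\Phi\Sigma^{-1}\Phi^\top)\le p^{-k}\det(I+p\Phi\Sigma_k^{-1}\Phi^\top)=p^{-k}e^{F_p(X_k+Y)-F_p(X_k)+k}\le p^{-k}e^{2k}.$$

Consequently,

$$\tau_k\le\frac{eh_j}{\sqrt{Bk}}\qquad\text{for all }k\in\mathcal K. \tag{6}$$

Let $\boldsymbol\vartheta_m$ be the last $d-1$ coordinates of $\boldsymbol\theta_m$, and put

$$\boldsymbol\theta'_m=\boldsymbol\theta_m-[\mathbf y_0]_m\mathbf e_1=\big(-\boldsymbol\psi_{a_0}^\top\boldsymbol\vartheta_m-[\boldsymbol\varepsilon_0]_m,\ \boldsymbol\vartheta_m\big).$$

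Since $[\mathbf y_s-\mathbf y_0]_m=\boldsymbol\phi_s^\top\boldsymbol\theta_m'+[\boldsymbol\varepsilon_s]_m$, the estimation error is

$$[\hat{\boldsymbol\mu}_a-\boldsymbol\mu_a]_m=\mathbf v_a^\top\Big(\mathbf g_m-\tfrac1d\Sigma^{-1/2}\boldsymbol\theta'_m\Big),\qquad \mathbf g_m=\Sigma^{-1/2}\sum_s\boldsymbol\phi_s[\boldsymbol\varepsilon_s]_m.$$

The design and basis are determined before this stage's noise is used. Given the past, $\mathbf g_m$ is therefore a centered Gaussian vector with covariance at most $I$.

Let $E$ be the event that the following all have absolute value at most $\beta$: the coordinates of $\boldsymbol\varepsilon_0$ and of each $\boldsymbol\vartheta_m$, and every $\mathbf b_i^\top\mathbf g_m$ in every stage of every attempt. There are at most $dM(1+J^2)\le dMN^2$ such variables. Thus $\Pr(E^c)\le2dMN^2e^{-3\iota}\le1/N$.

On $E$, we have $\|\boldsymbol\theta_m'\|_2\le3\beta\sqrt d$, and hence $\|\frac1d\Sigma^{-1/2}\boldsymbol\theta_m'\|_2\le3\beta$. Each coordinate of $\mathbf g_m-\frac1d\Sigma^{-1/2}\boldsymbol\theta'_m$ in the basis $(\mathbf b_i)$ is then at most $4\beta$ in absolute value.

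Split the coordinates into blocks $\{k,\dots,2k-1\}\cap[d]$ for $k\in\mathcal K$. The projection of $\mathbf v_a$ on block $k$ has norm at most $\tau_k$. By Cauchy–Schwarz and (6),

$$\big|[\hat{\boldsymbol\mu}_a-\boldsymbol\mu_a]_m\big|\le\sum_{k\in\mathcal K}4\beta\sqrt k\,\tau_k\le\frac{4e\beta|\mathcal K|h_j}{\sqrt B}=\frac{h_j}{4J}.\qquad∎$$

### B.3 The cost of an attempt

By (1), Lemma 6, and the range of $\xi_j$, the following hold on $E$.

- Every certified claim has positive true margin, and so is true.
- Every rejected claim has negative true margin.
- Every claim still undecided after stage $j$ has true margin in $[-h_j,h_j]$.

Consider the claim formed by an optimal action and the level $\lfloor NV(x)\rfloor/N$. It is true, so it is never rejected. It is therefore certified, pruned, or undecided. Since $c_-$ never decreases within an attempt, at all times

$$c_-\le V(x)\le c_++1/N. \tag{7}$$

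**Lemma 7.** *On $E$, the stages of attempt $L$ incur total regret at most $C\iota^7Ld^2/h$. If the attempt finishes, its final action has regret at most $3Lh$ per round.*

*Proof.* At the start of stage $j$ we have $c_+-c_-\le4Lh_j$. This follows from the previous slope test, or trivially if $j=1$. Each action in $X_k$ earns at least $f>c_--D_{j,k}$. By (7), its regret is at most

$$4Lh_j+1/N+D_{j,k}\le6D_{j,k}.$$

By (5), the plays for the pair $(j,k)$ cost at most

$$2\Gamma\cdot\frac{2Bk}{h_j^2}\cdot\frac{6Lh_jd}{k}=\frac{24\Gamma BLd}{h_j}.$$

Sum over $k$ and use $\sum_j1/h_j\le2/h$ to get the first statement. The second follows from (7) and the last slope test. ∎

### B.4 The probability of aborting

**Lemma 8.** *The probability that $E$ holds and attempt $L$ fails a slope test is at most $4J\sqrt M/L$.*

*Proof.* Work on $E$, after step 3 of stage $j$. Undecided claims have true margin at least $-h_j$, so $c_+\le V(x+2h_j)$.

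Next, take an action attaining $V(x-2h_j)$, together with the level $\lfloor NV(x-2h_j)\rfloor/N$. This claim has true margin at least $2h_j$, so it has been certified or pruned. Hence $c_-\ge V(x-2h_j)-1/N$.

Since $1/N\le Lh_j$, failing the test requires $V(x+2h_j)-V(x-2h_j)>Lh_j$. By (4) and Markov's inequality, this has probability at most $4\sqrt M/L$. Sum over $j$. ∎

**Lemma 9.** *Attempt $L$ fails a design test with probability at most $4J|\mathcal K|\Gamma\sqrt M/(Ld)$.*

*Proof.* Condition on $\Theta^\circ$ and all noise variables. The attempt is now a deterministic function of $x$ and $(\xi_1,\dots,\xi_J)$.

*Step 1: shifted grids.* The joint density of the $\xi_j$ is at most $(1-\frac1{2J})^{-J}\le2$. At the cost of a factor 2, we may therefore take them to be independent and uniform on $[0,1)$. The rest of this proof does not require the attempt's decisions to be correct.

Draw independent offsets $o_j$ uniformly from $[0,h_j)$, and let $\xi_j$ be the fractional part of $(x-o_j)/h_j$. For every $x$, these variables are independent and uniform, as required. Condition on the offsets too, and define the cell index

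$$i_j(z)=\lfloor(z-o_j)/h_j\rfloor.$$

The stage-$j$ cell containing $x$ is $[x-\xi_jh_j,\ x+(1-\xi_j)h_j)$.

*Step 2: a tree that does not depend on $x$.* Fix the state $(\mathcal S,\mathcal U)$ at the start of stage $j$. It determines the result of the design test and the actions played. Since every feature vector has first coordinate 1, the differences $\mathbf y_s-\mathbf y_0$ do not depend on $x$. Neither does $\hat{\boldsymbol\mu}_a-x\mathbf 1$. By (1), the *location*

$$z_q=x-u_q(\hat{\boldsymbol\mu}_a)=-u_q(\hat{\boldsymbol\mu}_a-x\mathbf 1)$$

of each $q=(a,c)\in\mathcal U$ does not depend on $x$ either.

Let $\mathcal Q_i=\{q\in\mathcal U:i_j(z_q)=i\}$. Step 3 of the algorithm certifies exactly the claims located to the left of the cell of $x$, and rejects those to its right. If $i_j(x)=i$, the new state therefore satisfies

$$\mathcal S'=\mathcal S\cup\bigcup_{i'<i}\mathcal Q_{i'},\qquad \mathcal U'\subseteq\mathcal Q_i, \tag{8}$$

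and it is determined by the old state and $i$.

By induction, the state after $j$ stages, and whether the attempt gets that far, depend on $x$ only through $(i_1(x),\dots,i_j(x))$. Call each index sequence that is reached for some $x$ a *node* of depth $j$. For $j\ge1$, the values of $x$ leading to a given node lie in an interval of length $h_j$.

*Step 3: telescoping.* Fix any $p$ used by the algorithm and any $f\in[0,1]$. Give a node with state $(\mathcal S,\mathcal U)$ the weight

$$H_{p,f}(\mathcal S\cup\mathcal U)-H_{p,f}(\mathcal S)\ge0.$$

By (8), the weight of its child with index $i$ is at most

$$H_{p,f}\Big(\mathcal S\cup\bigcup_{i'\le i}\mathcal Q_{i'}\Big)-H_{p,f}\Big(\mathcal S\cup\bigcup_{i'<i}\mathcal Q_{i'}\Big).$$

These differences are nonnegative, and their sum over all $i$ is the parent's weight. The root has weight at most $\Gamma$ by (5). The total weight at each depth is thus at most $\Gamma$, and at most $\Gamma/k$ nodes of a given depth have weight above $k$.

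*Step 4: counting failures.* Suppose the test for $(j,k)$ fails. By Section B.1, $j\ge2$ and $f$ is a positive multiple of $D_{j,k}$. There are at most $1/D_{j,k}$ such multiples in $(0,1]$. For that $f$ and $p=p_{j,k}$, the node of depth $j-1$ reached by $x$ has weight above $k$.

The values of $x$ causing this failure therefore have Lebesgue measure at most

$$\frac1{D_{j,k}}\cdot\frac\Gamma k\cdot h_{j-1}=\frac{2\Gamma}{Ld}.$$

Multiply by the density bound $\sqrt M$, sum over $(j,k)$, and restore the factor 2 from Step 1. ∎

### B.5 Completing the proof

An attempt with $L>4$ is reached only if attempt $L/2$ aborts. By Lemmas 8 and 9,

$$\Pr(E\text{ holds and attempt }L\text{ is reached})\le C\sqrt M\iota^3/L.$$

This bound is trivial for $L=4$. The initial round and the event $E^c$ contribute at most 2 to the expected regret. Summing Lemma 7 over at most $J$ attempts,

$$\mathrm{BR}(n)\le2+\sum_L\frac{C\sqrt M\iota^3}{L}\Big(\frac{C\iota^7Ld^2}{h}+3Lhn\Big)\le C\sqrt M\Big(\frac{\iota^{11}d^2}h+\iota^4nh\Big).$$

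Now run a separate copy for each profile. The numbers of rounds sum to $N$, so the total regret is at most $C\sqrt M(\iota^{11}Gd^2/h+\iota^4Nh)$.

Let $h^\star=\iota^{7/2}d\sqrt{G/N}$. If $h^\star\le1/2$, round it down to a power of two $h$. Then $h\ge1/N$, and the regret is at most $C\iota^{15/2}d\sqrt{MGN}$. If $h^\star>1/2$, the same bound follows from $\mathrm{BR}(N)\le N$. ∎

## Appendix C. Regret Proof for Margin Thompson Sampling

We prove Theorem 3. Unconditionally, a posterior sample has the prior distribution. Applying (4) to the profile of round $n$ gives

$$\mathbb E\,U_{n,a_n}(\tilde{\boldsymbol\mu}_{n,a_n}-\delta\mathbf 1)=\mathbb E\max_aU_{n,a}(\boldsymbol\mu_{n,a}-\delta\mathbf 1)\ge\mathbb E\max_ar_n(a)-\sqrt M\delta.$$

If $\|\tilde{\boldsymbol\mu}_{n,a_n}-\boldsymbol\mu_{n,a_n}\|_\infty\le\delta$, monotonicity gives $r_n(a_n)\ge U_{n,a_n}(\tilde{\boldsymbol\mu}_{n,a_n}-\delta\mathbf 1)$. Hence

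$$\mathrm{BR}(N)\le N\sqrt M\delta+\sum_n\Pr\big(\|\tilde{\boldsymbol\mu}_{n,a_n}-\boldsymbol\mu_{n,a_n}\|_\infty>\delta\big).$$

Let $\Sigma_n=I+\sum_{s<n}\boldsymbol\phi_{s,a_s}\boldsymbol\phi_{s,a_s}^\top$ and $\sigma_n^2=\boldsymbol\phi_{n,a_n}^\top\Sigma_n^{-1}\boldsymbol\phi_{n,a_n}\le2$. Given the history, $\Sigma_n^{1/2}(\tilde{\boldsymbol\theta}_m-\boldsymbol\theta_m)\sim\mathcal N(0,2I)$ for each $m$. With probability at least $1-1/N$, all $dM$ coordinates have absolute value at most $2\sqrt\iota$. On that event,

$$\|\tilde{\boldsymbol\mu}_{n,a_n}-\boldsymbol\mu_{n,a_n}\|_\infty\le2\sqrt{d\iota}\,\sigma_n.$$

Using $z\le2\log(1+z)$ on $[0,2]$, the usual elliptical potential calculation gives

$$\sum_n\sigma_n^2\le2\log\det\Sigma_{N+1}\le2d\log(1+2N/d)\le2d\iota.$$

So at most $8d^2\iota^2/\delta^2$ rounds have $2\sqrt{d\iota}\,\sigma_n>\delta$, and

$$\mathrm{BR}(N)\le N\sqrt M\delta+8d^2\iota^2/\delta^2+1.$$

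Substituting the stated $\delta$ finishes the proof. ∎

## Appendix D. Linear Regret Examples

We prove Proposition 5. In parts (a) and (b), the actions are intensities $z\in\{0,1/A,\dots,1\}$, with $\boldsymbol\phi_z=(1,z)$ and $\boldsymbol\theta=(x,\vartheta)$. The wedge $\mathcal W=\{x<0<x+\vartheta\}$ has prior probability $1/8$. Given $\vartheta$ and the history before round $n$, the intercept $x$ is Gaussian with variance $1/n$. Its conditional density is therefore at most $\sqrt{N/(2\pi)}$.

**(a)** Take $A=\lceil64\sqrt N\rceil$ and $r(z)=\frac12\mathbb 1\{\mu_z\ge0\}+\frac14(1-z)$. On $\mathcal W$, the unique optimal action $z(\boldsymbol\theta)$ is the smallest grid point that is at least $-x/\vartheta$. Any smaller action has regret at least $1/4$.

Given the history, $\boldsymbol\theta$ and the posterior sample $\tilde{\boldsymbol\theta}$ are independent and identically distributed. By Jensen's inequality, both lie in $\mathcal W$ with probability at least $1/64$.

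Given $\tilde{\boldsymbol\theta}$ and $\vartheta$, the further requirement $z(\boldsymbol\theta)=z(\tilde{\boldsymbol\theta})$ confines $x$ to an interval of length $|\vartheta|/A$. This has probability at most

$$\frac{\mathbb E|\vartheta|}{A}\sqrt{\frac N{2\pi}}\le\frac1{64\pi}.$$

By exchangeability, the probability that both parameters lie in $\mathcal W$ and $z(\tilde{\boldsymbol\theta})<z(\boldsymbol\theta)$ is at least $\frac1{128}(1-\frac1\pi)>\frac1{200}$. Each round thus has expected regret at least $1/800$.

**(b)** Take $A=\lceil20\sqrt N\rceil$ and $r(z)=\mathbb 1\{|\mu_z|\le1/A\}$. On $\mathcal W\cap\{\vartheta\le2\}$, the grid point nearest to $-x/\vartheta$ earns 1. This event has probability at least $1/8-\Pr(\vartheta>2)>0.1$. By the density bound, any algorithm earns at most $(2/A)\sqrt{N/(2\pi)}<0.04$ per round in expectation. Its regret is at least $N/20$.

**(c)** Take two actions with scalar features $\pm N^{-1/2}$ and reward $\mathbb 1\{\mu\ge0\}$. Earning 1 amounts to guessing the sign of $\theta$. Whatever the actions, the posterior variance is deterministic and at least $1/2$. So $\theta$ is the sum of its posterior mean and an independent centered Gaussian of at least the same variance. The best guess is the sign of the posterior mean, which is itself a centered Gaussian. With probability at least $1/4$, the independent term has the opposite sign and larger magnitude, and the guess is wrong. Hence $\mathrm{BR}(N)\ge N/4$. ∎
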